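# Pivot Skipping in Cholesky Factorizations of Weighted Normal Equations: Error Bounds Uniform in the Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interior-point codes solve systems with matrix $AD^2A^T$ by a Cholesky algorithm that skips pivots below a relative threshold $\epsilon$. The error bound of S. J. Wright for this algorithm assumes a gap in the spectrum, a bound on the inverse of the factor, and that roundoff does not change the set of skipped pivots. It also contains the norm of the computed solution. We remove all four restrictions for weighted normal equations. If $\epsilon$ is at least a fixed multiple of the unit roundoff $\mathbf u$, and $\mathbf u$ is small enough in terms of $A$ and that multiple, then the energy-norm error is $O(\sqrt\epsilon)$ and the residual is $O(\epsilon)$, relative to the norm of an exact solution and the scale of the matrix. The constants depend on $A$ but not on $D$, and both orders are optimal. For general positive definite matrices of order $m\ge3$, in contrast, the best threshold gives a worst-case error of exact order $\mathbf u^{1/(2m-2)}$. As an application, we show that a primal-dual iteration with pivot skipping, started at a centered point near the solution set of a fixed, possibly degenerate linear program, attains accuracy $O(\mathbf u)$ rather than $O(\sqrt{\mathbf u})$.

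**Key words.** Cholesky factorization, pivot skipping, weighted least squares, interior-point algorithms, error analysis

**AMS subject classifications.** 65F05, 65G50, 90C05, 90C51

## 1. Introduction

Each iteration of a primal-dual method for linear programming solves a system with matrix $M=AD^2A^T$. The constraint matrix $A$ is fixed, while the positive diagonal matrix $D$ becomes arbitrarily ill conditioned. The elimination order is chosen for sparsity, so a tiny or negative pivot may occur at any stage. The usual response is to skip that stage and set the corresponding unknown to zero.

Wright [14] analyzed this procedure under the name **modchol**. Let $M=LL^T$ be positive definite with largest diagonal element 1 and eigenvalues $\sigma_1^2\ge\dots\ge\sigma_m^2$. Write the computed right-hand side as

$$\hat r=Mz+Lf+e, \tag{1.1}$$

where $f$ and $e$ represent errors, and let $\hat z$ be the computed solution. His main result [14, Theorem 4.2] is

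$$
\begin{aligned}
\|L^T(\hat z-z)\|\le\delta_1\big\{&[\sigma_p^{-2}(\tau_0\mathbf u+\sqrt\epsilon)+\sigma_{p+1}]\,\|\hat z\|+[\sigma_p^{-2}\sqrt\epsilon+\sigma_{p+1}]\,\|z\|\\
&+(\sigma_p^{-4}+\tau_0\sigma_{p+1}\sigma_p^{-1})\|f\|+\tau_0\sigma_p^{-1}\|e\|\big\}.
\end{aligned}\tag{1.2}
$$

Here $\delta_1$ depends only on $m$, and $\tau_0$ is the norm of the inverse of the retained triangular factor in exact arithmetic. The hypotheses are as follows:

- (H1) $\sigma_p^2-\sigma_{p+1}^2>5m\sqrt{2\epsilon}$ and $\sigma_{p+1}^2\le\sigma_p^2/10$;
- (H2) $\tau_0\sqrt\epsilon\le\delta_1$;
- (H3) the same pivots are skipped in exact and in floating-point arithmetic.

In the interior-point application of [14], (H2) and (H3) are assumed, and the estimate of $\|\hat z\|$ is taken from experiments. The resulting bounds suggest stopping when the duality measure reaches $\sqrt{\mathbf u}$.

Our main result, Theorem 4.3, needs none of (H1)–(H3). Fix $A$ and $\kappa>0$. There are $C$ and $\mathbf u_0>0$ such that, if $\mathbf u\le\mathbf u_0$ and $\kappa\mathbf u\le\epsilon\le1/2$, then for **every** positive diagonal $D$, after scaling the largest computed diagonal element to 1,

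$$
\sqrt\epsilon\,\|\hat z-z\|+\|L^T(\hat z-z)\|+\frac{\|M\hat z-\hat r\|}{\sqrt\epsilon}
\le C\Big(\sqrt\epsilon\,\|z\|+\|f\|+\frac{\|e\|}{\sqrt\epsilon}\Big). \tag{1.3}
$$

The matrix $A$ may be rank deficient. When $\epsilon/\mathbf u$ exceeds an explicit quantity depending on $A$, we give explicit constants, and the factorization also reveals the numerical rank.

Neither the spectrum nor $\hat z$ appears on the right of (1.3). If a gap happens to be present, (1.3) still improves on (1.2): for fixed $A$ and $\sigma_p$ of order 1, the coefficient of $\|z\|$ drops from $\sqrt\epsilon+\sigma_{p+1}$ to at most $\epsilon+\min\{\sigma_{p+1},\sqrt\epsilon\}$ (Corollary 4.4). For general matrices we show that (H1) and (H2) can be deleted from Wright's theorem (Proposition 3.3), but that (H3) cannot (section 6.2).

The structural fact behind (1.3) is that weighted least-squares solutions are bounded independently of the weights. It is due to Dikin [3], Stewart [10], and Todd [11], and we use the form given by Ben-Tal and Teboulle [1]; see also Forsgren [4]. Wright applied it to the exact interior-point step. Goldfarb and Scheinberg [5] proved the closely related fact that the exact unit triangular Cholesky factors arising in these methods are uniformly bounded. The importance of the multipliers $M_{11}^{-1}M_{12}$ for semidefinite Cholesky factorization was shown by Higham [7]. What we add is control of the *computed* multipliers, along whatever sequence of skipping decisions roundoff produces, and the error bounds that follow from it.

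Several other analyses are related. Hough and Vavasis [9] obtain weight-independent accuracy for least squares from a pivoted complete orthogonal decomposition. Bucci, Nakatsukasa, and Park [2] study a truncated Cholesky factorization with diagonal pivoting in the Nyström method, for locally maximum-volume indices. Wei [12] and Gonzalez-Lima, Wei, and Wolkowicz [6] examine roundoff in the normal-equation direction near a solution, and Wright [13, 15] treats augmented systems and nonlinear programs. We know of no earlier bound for pivot skipping that is uniform in $D$.

Section 2 introduces the step equations, and section 3 describes the algorithm. Section 4 proves the error bounds. Section 5 applies them to the interior-point iteration, and section 6 gives lower bounds.

**Notation.** Norms are Euclidean unless subscripted, and $|M|$ is taken entrywise. Subscripts that are index sets denote submatrices, with a dot standing for all indices. We write $\mathbf 1$ for the vector of ones and $\mathbf 1_i$ for the $i$th unit vector. Each arithmetic operation and square root has relative error at most $\mathbf u$, as in the standard model [8, Chapter 2], and there is no underflow or overflow. We set $\gamma_k=k\mathbf u/(1-k\mathbf u)$.

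## 2. Primal-dual steps and weighted normal equations

Consider the linear program

$$\min c^Tx\quad\text{subject to}\quad Ax=b,\quad x\ge0,$$

with $A\in\mathbb R^{m\times n}$ and dual constraints $A^T\pi+s=c$, $s\ge0$. At a point with $(x,s)>0$, let $X=\operatorname{diag}(x)$, $S=\operatorname{diag}(s)$, $D^2=S^{-1}X$, and

$$r_b=Ax-b,\qquad r_c=A^T\pi+s-c,\qquad r_{xs}=XS\mathbf 1+\zeta .$$

The vector $\zeta$ contains any centering and correction terms. The step is computed from

$$AD^2A^T\Delta\pi=-r_b-AD^2r_c+AS^{-1}r_{xs},\tag{2.1a}$$

$$\Delta s=-r_c-A^T\Delta\pi,\qquad \Delta x=-S^{-1}(r_{xs}+X\Delta s).\tag{2.1b}$$

Our bounds involve the number

$$\chi_A=\max\big(1+\|A_{iQ}A_{PQ}^{-1}\|^2\big)^{1/2},$$

where the maximum is over nonsingular square submatrices $A_{PQ}$ and rows $i\notin P$. If there are none, $\chi_A=1$. This number is unchanged by scaling the columns of $A$. By Cramer's rule, $\chi_A\le\sqrt m\,\Delta_A$ for a nonzero integer matrix whose minors are at most $\Delta_A$ in magnitude. In particular, $\chi_A\le\sqrt m$ if $A$ is totally unimodular.

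We use the following result [1, 4]. If $G$ has full row rank and $D$ is positive diagonal, then $(GD^2G^T)^{-1}GD^2g$ is a convex combination of the vectors $G_{\cdot Q}^{-T}g_Q$, where $Q$ ranges over the column sets for which $G_{\cdot Q}$ is square and nonsingular.

**Lemma 2.1.** *Let $M=AD^2A^T$, with $D$ positive diagonal.*

(a) *For every index set $P$ and $i\notin P$, there is $w$ with $M_{PP}w=M_{Pi}$ and $1+\|w\|^2\le\chi_A^2$.*

(b) *For every $g$, the system $Mz=AD^2g$ has a solution with $\|z\|\le C_A\|g\|$, where $C_A$ depends only on $A$.*

*Proof.* Choose $P'\subseteq P$ indexing a basis of the row space of $A_{P\cdot}$, and put $G=A_{P'\cdot}$. Set $w_{P'}=(GD^2G^T)^{-1}GD^2g$ and $w_{P\setminus P'}=0$. The vector $D^2(g-A_{P\cdot}^Tw)$ is orthogonal to the rows of $G$, and hence to all rows of $A_{P\cdot}$. Thus $M_{PP}w=A_{P\cdot}D^2g$. The cited result gives (a) when $g=A_{i\cdot}^T$, and (b) when $P=\{1,\dots,m\}$. ∎

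## 3. The pivot-skipping algorithm

In this section $M$ is any symmetric positive semidefinite matrix of order $m$, and $L$ is any matrix, possibly rectangular, with $LL^T=M$. The algorithm receives a symmetric floating-point approximation $\hat M$ with $\beta=\max_i\hat M_{ii}>0$, and a right-hand side $\hat r$ of the form (1.1).

**Algorithm modchol.** Given $\epsilon\in(0,1)$, start with $\hat L=0$ and $J=K=\emptyset$. For $i=1,\dots,m$:

1. Compute the pivot $p_i=\hat M_{ii}-\sum_{k<i}\hat L_{ik}^2$.
2. If $p_i\le\epsilon\beta$, add $i$ to $J$.
3. Otherwise add $i$ to $K$, set $\hat L_{ii}=\sqrt{p_i}$, and for $j>i$ set $\hat L_{ji}=\big(\hat M_{ji}-\sum_{k<i}\hat L_{jk}\hat L_{ik}\big)/\hat L_{ii}$.

Finally, with $R=\hat L_{KK}$, solve $RR^T\hat z_K=\hat r_K$ by substitution and set $\hat z_J=0$.

Sums may be accumulated in any order, so the outer-product form used in [14] is included. All quantities, including $J$ and $K$, are the computed ones. We regard $\epsilon\beta$ as the stored threshold. Since $\epsilon<1$, the set $K$ is nonempty.

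For the analysis we divide $M,\hat M,\hat r,e$ by $\beta$ and $L,\hat L,f$ by $\sqrt\beta$. Throughout sections 3 and 4 we thus assume that

$$\beta=1,\qquad\|\hat M-M\|\le\eta_0,\qquad \eta:=\eta_0+4m(m+1)\mathbf u\le\tfrac1{10}.\tag{3.1}$$

For $1\le i\le m+1$, let $P_i=K\cap\{1,\dots,i-1\}$ and $R_i=\hat L_{P_iP_i}$, so that $R=R_{m+1}$. For $i\le m$, let $\ell_i=\hat L_{iP_i}^T$. Put $\gamma=\gamma_{m+1}$.

The matrix $R_i$ is computed by an ordinary Cholesky factorization of $\hat M_{P_iP_i}$ that runs to completion, and $\ell_i$ is computed by forward substitution. The standard results [8, Lemma 8.4, Theorems 8.5 and 10.3] therefore give

$$R_iR_i^T=\hat M_{P_iP_i}+G_i,\qquad |G_i|\le\gamma|R_i||R_i^T|,\tag{3.2}$$

$$(R_i+F_i)\ell_i=\hat M_{P_ii},\qquad |F_i|\le\gamma|R_i|,\tag{3.3}$$

$$\hat M_{jj}\le(1+\gamma)(\epsilon+\|\ell_j\|^2)\qquad(j\in J),\tag{3.4}$$

$$(R+F')(R+F'')^T\hat z_K=\hat r_K,\qquad|F'|,|F''|\le\gamma|R|.\tag{3.5}$$

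Their proofs do not use definiteness of $\hat M$.

The diagonal of (3.2) shows that each row of $R$ has squared norm at most $1/(1-\gamma)$. With $\omega=m\gamma/(1-\gamma)$, we obtain from this and (3.1) that

$$\gamma\|R_i\|_F^2\le\omega,\qquad \gamma\|R_i\|_F\le\omega,\qquad(3+\gamma)\omega\le\eta-\eta_0.\tag{3.6}$$

**Lemma 3.1.** *Let $P=P_i$ and $B=(R_i+F')(R_i+F'')^T$, where $|F'|,|F''|\le\gamma|R_i|$. Then*

$$\|B-\hat M_{PP}\|\le\eta-\eta_0,\qquad\|B-M_{PP}\|\le\eta,\qquad\|R_i^{-1}L_{P\cdot}\|^2\le1+\eta\|R_i^{-1}\|^2 .$$

*If $\eta\|R_i^{-1}\|\le1/2$, then $B$ is nonsingular and $\|R_i^TB^{-1}R_i\|\le3/2$.*

*Proof.* Expanding $B$ and using (3.2) gives $\|B-\hat M_{PP}\|\le(3\gamma+\gamma^2)\|R_i\|_F^2$. The first two bounds follow from (3.6). The second, with $F'=F''=0$, gives $\|R_i^{-1}M_{PP}R_i^{-T}-I\|\le\eta\|R_i^{-1}\|^2$, which implies the third.

For the last claim, $\|F'\|,\|F''\|\le\eta/3$ by (3.6). Hence $R_i^{-1}F'$ and $R_i^{-1}F''$ have norm at most $1/6$, and

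$$\|R_i^TB^{-1}R_i\|=\|(I+R_i^{-1}F'')^{-T}(I+R_i^{-1}F')^{-1}\|\le(6/5)^2.\qquad∎$$

Define $w_i=R_i^{-T}\ell_i$. Let $v_i\in\mathbb R^m$ equal $-w_i$ on $P_i$, $1$ in position $i$, and $0$ elsewhere. The next lemma says what a skipped pivot certifies about the exact matrix. It remains valid when the computed pivot is large and negative.

**Lemma 3.2.** *For each $j\in J$, we have $\|L^Tv_j\|^2\le\epsilon+\eta\|v_j\|^2$.*

*Proof.* Since $R_j^Tw_j=\ell_j$, equations (3.2) and (3.3) give

$$v_j^T\hat Mv_j=\hat M_{jj}-\|\ell_j\|^2-2w_j^TF_j\ell_j-w_j^TG_jw_j.$$

By (3.6), $|w_j^TG_jw_j|\le\omega\|w_j\|^2$ and

$$2|w_j^TF_j\ell_j|\le2\gamma\|R_j\|_F\|w_j\|\|\ell_j\|\le\gamma\|\ell_j\|^2+\omega\|w_j\|^2 .$$

From (3.4) and $\hat M_{jj}\le1$, we have $\hat M_{jj}-(1-\gamma)\|\ell_j\|^2\le\epsilon+2\gamma$. Therefore

$$v_j^T\hat Mv_j\le\epsilon+2\gamma+2\omega\|w_j\|^2\le\epsilon+2\omega\|v_j\|^2.$$

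Replacing $\hat M$ by $M$ adds at most $\eta_0\|v_j\|^2$. ∎

Before treating the computed index set in general, we record what (H3) gives by itself.

**Proposition 3.3.** *Suppose that $M$ is positive definite and that exact arithmetic on $M$, with the same threshold, produces the same set $J$. With $\tau_0=\|M_{KK}^{-1}\|^{1/2}$,*

$$\|L^T(\hat z-z)\|^2\le|J|\,\epsilon\,\|z_J\|^2+\big(\tau_0\eta\|\hat z\|+\|f\|+\tau_0\|e\|\big)^2.$$

*Proof.* Use the inner product defined by $M$, and let $\tilde z$ be the orthogonal projection of $z$ onto the vectors supported on $K$. The exact pivot at $j\in J$ is the squared distance from $\mathbf 1_j$ to the vectors supported on $P_j\subseteq K$. Thus $\|L^T(z-\tilde z)\|\le\sqrt\epsilon\,\|z_J\|_1$.

With $B$ the matrix in (3.5), we have

$$M_{KK}(\hat z-\tilde z)_K=(M_{KK}-B)\hat z_K+L_{K\cdot}f+e_K.$$

Multiply by $M_{KK}^{-1/2}$ and use $\|M_{KK}^{-1/2}L_{K\cdot}\|=1$ to bound $\|L^T(\hat z-\tilde z)\|$. Pythagoras' theorem completes the proof. ∎

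Since $\sigma_p^2\le\operatorname{trace}M=O(m)$, this bound implies (1.2) for every $p$, without (H1) or (H2), when $\eta$ is a modest multiple of $\mathbf u$ as in [14].

## 4. Error bounds in finite precision

We now discard (H3). Let $T$ be obtained from $\hat L$ by putting $\sqrt\epsilon$ in the diagonal positions $j\in J$. This matrix is lower triangular and nonsingular. Set

$$\tau=\|R^{-1}\|,\qquad\nu=\max\{1,\sqrt\epsilon\,\|T^{-1}\|\},\qquad\theta=\eta\nu^2/\epsilon.$$

Direct multiplication shows that $T^Tv_i=T_{ii}\mathbf 1_i$. Thus the $i$th column of $T^{-T}$ is $v_i/T_{ii}$. The columns indexed by $K$ are those of $R^{-T}$, padded with zeros. If $V$ is the matrix with columns $v_j$, $j\in J$, it follows that

$$\tau\le\nu/\sqrt\epsilon,\qquad\|V\|\le\nu.\tag{4.1}$$

Our first theorem holds for any semidefinite matrix. Its constants are determined by the computed factor.

**Theorem 4.1.** *Assume (3.1) and $\eta\tau\le1/2$. Let $\lambda=1+\theta$ and $\Phi=\sqrt{m\epsilon}\,\|z\|+\|f\|+\tau\|e\|$. Then*

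$$\|L^T(\hat z-z)\|\le4\lambda^{3/2}\Phi,\tag{4.2}$$

$$\max\{\|\hat z\|,\|\hat z-z\|\}\le4\lambda\nu\,\Phi/\sqrt\epsilon,\tag{4.3}$$

$$\|M\hat z-\hat r\|\le8\lambda^2\sqrt{m\epsilon}\,\Phi+\nu\|e\|.\tag{4.4}$$

*Moreover, with $k=|K|$ and $\sigma_{m+1}=0$,*

$$\sigma_k^2\ge(1-\theta)\epsilon/\nu^2,\qquad\sigma_{k+1}^2\le\lambda m\epsilon.\tag{4.5}$$

*Proof.* Write $V_{K\cdot}=-W$, and note that $V_{J\cdot}=I$. Terms containing $V$ or $W$ are absent if $J=\emptyset$. By (4.1) and Lemmas 3.1 and 3.2,

$$\|[\,I\ \ W\,]\|\le\nu,\qquad\|R^{-1}L_{K\cdot}\|^2\le\lambda,\qquad\|L^TV\|^2\le|J|(\epsilon+\eta\nu^2)\le\lambda m\epsilon.\tag{4.6}$$

Put $y=z-Vz_J$. Then $y_J=0$ and $y_K=z_K+Wz_J$, so $\|y\|\le\nu\|z\|$. With $B$ the matrix in (3.5), equation (1.1) gives

$$B(\hat z-y)_K=(M_{KK}-B)y_K+L_{K\cdot}(L^TVz_J+f)+e_K.$$

Let $h=R^T(\hat z-y)_K$. From Lemma 3.1 and (4.6),

$$\|h\|\le\tfrac32\big(\tau\eta\nu\|z\|+\lambda\sqrt{m\epsilon}\,\|z\|+\sqrt\lambda\,\|f\|+\tau\|e\|\big)\le3\lambda\Phi,$$

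where we used $\tau\eta\nu\le\theta\sqrt\epsilon$.

Since $L^T(\hat z-z)=(R^{-1}L_{K\cdot})^Th-L^TVz_J$, we obtain

$$\|L^T(\hat z-z)\|+\|f\|\le3\lambda^{3/2}\Phi+\sqrt{\lambda m\epsilon}\,\|z\|+\|f\|\le4\lambda^{3/2}\Phi.\tag{4.7}$$

This proves (4.2). Both $\|\hat z\|$ and $\|\hat z-z\|$ are at most $\tau\|h\|+\nu\|z\|$, which gives (4.3).

Now let $\varrho=M\hat z-\hat r$. We have

$$\varrho_K=(M_{KK}-B)\hat z_K,\qquad\varrho_J=W^T\varrho_K+V^T\varrho,$$

$$V^T\varrho=(L^TV)^T\big(L^T(\hat z-z)-f\big)-V^Te.$$

Using (4.3), (4.6), and (4.7), we find that

$$\|\varrho\|\le\nu\eta\|\hat z\|+\|V^T\varrho\|\le4\theta\lambda\sqrt\epsilon\,\Phi+4\lambda^2\sqrt{m\epsilon}\,\Phi+\nu\|e\|.$$

This implies (4.4).

Finally, eigenvalue interlacing gives $\sigma_k^2\ge\lambda_{\min}(M_{KK})\ge\tau^{-2}-\eta\ge(1-\theta)\epsilon/\nu^2$. The range of $V$ has dimension $m-k$, and $\|Va\|\ge\|a\|$ for every $a$. By (4.6), the Rayleigh quotient of $M$ on this range is at most $\lambda m\epsilon$. The minimax principle gives the second bound in (4.5). ∎

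It remains to bound $\nu$ in advance. We cannot compare the computed factor with the exact one, because the index sets may differ. Nor can we invert $M_{KK}$, which is singular if roundoff causes an exactly zero pivot to be accepted. Instead, we insert a bounded solution of the exact multiplier equations into the computed equations.

**Lemma 4.2.** *Assume (3.1). Suppose that for every $P$ and $i\notin P$, the system $M_{PP}w=M_{Pi}$ has a solution with $1+\|w\|^2\le\chi^2$. Define*

$$a=2\eta\chi^2/\epsilon,\qquad\bar q_0=1,\qquad\bar q_i=\bar q_{i-1}+a\bar q_{i-1}^{\,2}.$$

*If $\eta\bar q_m\le1/3$, then $\eta\tau\le1/2$ and $\nu^2\le\frac43m\chi^2\bar q_m^{\,2}$. Moreover, $\bar q_m\le(1+a)^{2^m-1}$ for all $a$, and $\bar q_m\le1/(1-ma)$ if $ma<1$.*

*Proof.* Let $t_i=\sum_{l\le i}\|v_l\|^2/T_{ll}^2$ and $q_i=1+\frac32\eta t_i$. From the description of the columns of $T^{-T}$, we have $\|R_i^{-1}\|^2\le t_{i-1}$ and $\|T^{-1}\|^2\le t_m$. We show by induction that $q_i\le\bar q_i$, which is clear for $i=0$.

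Suppose that $q_{i-1}\le\bar q_{i-1}$. Then $\eta^2t_{i-1}\le\frac23\eta\bar q_m<\frac14$. Put $P=P_i$ and $B=(R_i+F_i)R_i^T$. Lemma 3.1 gives $\|B^{-1}\|\le\frac32t_{i-1}$, and (3.3) gives $Bw_i=\hat M_{Pi}$.

Take $w$ as in the hypothesis. Let $v$ equal $-w$ on $P$, $1$ in position $i$, and $0$ elsewhere. Then $\|v\|\le\chi$ and $(Mv)_P=0$, so

$$B(w_i-w)=\big((\hat M-M)v\big)_P+(\hat M_{PP}-B)w.$$

The right-hand side has norm at most $\eta\chi$. Hence

$$\|v_i\|\le\chi+\tfrac32t_{i-1}\eta\chi=\chi q_{i-1}.\tag{4.8}$$

This is also true when $P$ is empty. Whether or not pivot $i$ is skipped, $T_{ii}^2\ge(1-\mathbf u)^2\epsilon\ge\frac34\epsilon$. Therefore $q_i\le q_{i-1}+aq_{i-1}^2\le\bar q_i$, completing the induction.

We now have $\eta^2\tau^2\le\eta^2t_m<1/4$, and (4.8) gives $\epsilon t_m\le\frac43m\chi^2\bar q_m^{\,2}$. The two bounds on $\bar q_m$ follow from $\bar q_i\le(1+a)\bar q_{i-1}^{\,2}$ and $1/\bar q_i\ge1/\bar q_{i-1}-a$, respectively. ∎

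We can now state the main result.

**Theorem 4.3.** *Let $A\ne0$ be an $m\times n$ floating-point matrix of any rank, and let $D$ be any positive diagonal matrix. Form $\hat M$ from $M=AD^2A^T$ by floating-point inner products, with the entries of $D^2$ stored to relative accuracy $\mathbf u$. Apply **modchol** with a right-hand side (1.1), and normalize so that $\beta=1$. Put $\eta=4m(m+n+2)\mathbf u$.*

(i) *Suppose that $6m\chi_A^2\eta\le\epsilon\le1/2$, and let*

$$\Psi=\sqrt{m\epsilon}\,\|z\|+\|f\|+\chi_A\sqrt{3m/\epsilon}\;\|e\|.$$

*Then*

$$\|L^T(\hat z-z)\|\le8\Psi,\qquad\|\hat z-z\|\le11\chi_A\sqrt{m/\epsilon}\;\Psi,\qquad\|M\hat z-\hat r\|\le19\sqrt{m\epsilon}\;\Psi.$$

*The number $k$ of accepted pivots satisfies $\sigma_k^2\ge\epsilon/(6m\chi_A^2)$ and $\sigma_{k+1}^2\le\frac32m\epsilon$.*

(ii) *For every $\kappa>0$ there are $C$ and $\mathbf u_0>0$, depending only on $\kappa,m,n,\chi_A$, such that (1.3) holds and $\tau\le C/\sqrt\epsilon$ whenever $\mathbf u\le\mathbf u_0$ and $\kappa\mathbf u\le\epsilon\le1/2$.*

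*Proof.* In case (i) we have $\eta\le1/12$, and in case (ii) we choose $\mathbf u_0$ so that this holds. The inner-product error bound and the Cauchy–Schwarz inequality give

$$|\hat M_{ij}-M_{ij}|\le\gamma_{n+2}\sqrt{M_{ii}M_{jj}}\le\frac{\gamma_{n+2}}{1-\gamma_{n+2}}\le4(n+1)\mathbf u .$$

Thus (3.1) holds with $\eta_0=4m(n+1)\mathbf u$ and the stated $\eta$. By Lemma 2.1(a), we may take $\chi=\chi_A$ in Lemma 4.2.

In case (i), $ma\le1/3$, so $\bar q_m\le3/2$ and $\eta\bar q_m\le1/3$. Lemma 4.2 gives $\eta\tau\le1/2$ and $\nu^2\le3m\chi_A^2$, and hence $\theta\le1/2$. Also $\Phi\le\Psi$ and $\nu\|e\|\le\sqrt\epsilon\,\Psi$. All the claims follow from Theorem 4.1.

In case (ii), $a\le8m(m+n+2)\chi_A^2/\kappa$. Thus $\bar q_m$ is bounded in terms of $\kappa,m,n,\chi_A$, and we can reduce $\mathbf u_0$ so that $\eta\bar q_m\le1/3$. Lemma 4.2 then bounds $\nu$ and $\theta$ in terms of the same quantities. Now apply (4.1)–(4.4). ∎

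Part (ii) covers the choice $\epsilon=100\mathbf u$ made in [14]. Part (i) addresses the question of rank detection raised in [14, section 5.6]: exactly $p$ pivots are accepted whenever $\sigma_p^2>\frac32m\epsilon$ and $\sigma_{p+1}^2<\epsilon/(6m\chi_A^2)$.

The residual bound also lets us take advantage of a spectral gap when there is one.

**Corollary 4.4.** *Under the hypotheses of Theorem 4.3(ii), let $\phi=\max_{\sigma_i>0}\min\{\sigma_i,\epsilon/\sigma_i\}$. Then*

$$\|L^T(\hat z-z)\|\le(C+1)\,\phi\,\big(\|z\|+\|e\|/\epsilon\big)+(C+2)\|f\|.$$

*Here $\phi\le\sqrt\epsilon$, and $\phi\le\max\{\sigma_{p+1},\epsilon/\sigma_p\}$ for every $p$ with $\sigma_p>0$.*

*Proof.* Let $d=\hat z-z$, and let $N$ be the quantity in parentheses on the right of (1.3). Then

$$(M+\epsilon I)d=Lf+\big(M\hat z-\hat r+e+\epsilon d\big).$$

By (1.3), the last term has norm at most $(C+1)\sqrt\epsilon\,N$. Multiply by $L^T(M+\epsilon I)^{-1}$, and use

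$$\|L^T(M+\epsilon I)^{-1}L\|\le1,\qquad\|L^T(M+\epsilon I)^{-1}\|=\max_i\frac{\sigma_i}{\sigma_i^2+\epsilon}\le\frac\phi\epsilon .$$

The bounds on $\phi$ are immediate, and the first of them gives the stated coefficient of $\|f\|$. ∎

## 5. Application to the interior-point algorithm

Fix floating-point data $A,b,c$ with $b\ne0$, and suppose that the linear program has a primal-dual solution $(x^*,\pi^*,s^*)$. Let $\mathcal B,\mathcal N$ be the optimal partition, so that $x^*_{\mathcal N}=0$ and $s^*_{\mathcal B}=0$. We make no assumption about rank, uniqueness, or nondegeneracy.

For $\Gamma\ge1$ and $0<t\le1$, let $\mathcal W(\Gamma,t)$ be the set of points $(x,\pi,s)$ satisfying

$$x_i,\ s_i/t\in[\Gamma^{-1},\Gamma]\quad(i\in\mathcal B),\qquad s_i,\ x_i/t\in[\Gamma^{-1},\Gamma]\quad(i\in\mathcal N),$$

$$\|r_b\|,\|r_c\|\le\Gamma t,\qquad\|\pi\|\le\Gamma.$$

On this set, the duality measure $\mu=x^Ts/n$ is of order $t$. These are the conditions (5.1) of [14], together with a bound on $\pi$ that follows from them when $A$ has full row rank.

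We assume that $\kappa\mathbf u\le\epsilon\le\kappa'\mathbf u$ for fixed $\kappa,\kappa'>0$, and that $\mathbf u$ is small enough for Theorem 4.3(ii) to apply. In this section, constants may depend on $A,b,c,\Gamma,\kappa,\kappa'$, but not on $t$ or $\mathbf u$.

### 5.1. Errors in the computed step

We evaluate (2.1) in floating-point arithmetic, using **modchol** for (2.1a). The residuals are computed once, and the stored values $\hat r_b,\hat r_c,\hat r_{xs}$ are used in both (2.1a) and (2.1b).

**Theorem 5.1.** *Let $(x,\pi,s)\in\mathcal W(\Gamma,t)$ be a floating-point iterate with $\mathbf u\le t\le1$, and let $\|\zeta\|\le\Gamma t^2$. The computed step satisfies $\widehat{\Delta\pi}=O(t)$, $\widehat{\Delta s}=O(t)$, and*

$$A\widehat{\Delta x}+r_b=O(\mathbf u),\tag{5.1a}$$

$$A^T\widehat{\Delta\pi}+\widehat{\Delta s}+r_c=O(\mathbf u),\tag{5.1b}$$

$$S\widehat{\Delta x}+X\widehat{\Delta s}+r_{xs}=O(\mathbf ut).\tag{5.1c}$$

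*Moreover, with $\xi=t+\mathbf u/t$,*

$$
\begin{aligned}
\widehat{\Delta x}_i/x_i&=O(\xi),&\widehat{\Delta s}_i/s_i&=-1+O(\xi)&&(i\in\mathcal B),\\
\widehat{\Delta s}_i/s_i&=O(t),&\widehat{\Delta x}_i/x_i&=-1+O(t)&&(i\in\mathcal N).
\end{aligned}\tag{5.2}
$$

*Proof.* The stored residuals satisfy

$$\hat r_b=r_b+O(\mathbf u),\qquad\hat r_c=r_c+O(\mathbf u)=O(t),\qquad\hat r_{xs}=r_{xs}+O(\mathbf ut)=O(t).$$

Both $D^2$ and $S^{-1}$ are $O(1/t)$. Every term on the right of (2.1a) is therefore $O(1)$, and the computed right-hand side is

$$\hat r=-\hat r_b-AD^2\hat r_c+AS^{-1}\hat r_{xs}+O(\mathbf u).\tag{5.3}$$

Since $-r_b+Ax=b=Ax^*$, we can write

$$\hat r=AD^2g+O(\mathbf u),\qquad g=D^{-2}x^*+X^{-1}\zeta-\hat r_c.$$

Here $g=O(t)$, because $x^*$ is supported on $\mathcal B$. By Lemma 2.1(b), $AD^2g=Mz$ for some $z=O(t)$.

Because $b\ne0$, we have $A_{\cdot\mathcal B}\ne0$, so $\beta$ is of order $1/t$. After normalization, (1.1) holds with $f=0$ and $e=O(\mathbf ut)$. The right side of (1.3) is then $O(t\sqrt{\mathbf u})$. Undoing the normalization gives

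$$\widehat{\Delta\pi}=O(t),\qquad M\widehat{\Delta\pi}=\hat r+O(\mathbf u).\tag{5.4}$$

Evaluation of (2.1b) now yields

$$\widehat{\Delta s}=-\hat r_c-A^T\widehat{\Delta\pi}+O(\mathbf ut)=O(t),\qquad S\widehat{\Delta x}=-\hat r_{xs}-X\widehat{\Delta s}+O(\mathbf ut).$$

These relations prove (5.1b) and (5.1c). Combined with (5.3) and (5.4), they also give

$$A\widehat{\Delta x}=-AS^{-1}\hat r_{xs}+AD^2\hat r_c+M\widehat{\Delta\pi}+O(\mathbf u)=-\hat r_b+O(\mathbf u),$$

which is (5.1a).

Dividing row $i$ of (5.1c) by $x_is_i$, we obtain

$$\widehat{\Delta x}_i/x_i+\widehat{\Delta s}_i/s_i=-1+O(t).\tag{5.5}$$

This proves the second line of (5.2). In particular, (5.1a) now gives $A_{\cdot\mathcal B}\widehat{\Delta x}_{\mathcal B}=O(t)$. Write $\widehat{\Delta x}_{\mathcal B}=y_0+y_1$, with $A_{\cdot\mathcal B}y_0=0$ and $y_1$ in the range of $A_{\cdot\mathcal B}^T$. Then $y_1=O(t)$.

From (5.1b), (5.1c), and $c_{\mathcal B}=A_{\cdot\mathcal B}^T\pi^*$, we have

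$$D_{\mathcal{BB}}^{-2}(y_0+y_1)=-(s+\widehat{\Delta s})_{\mathcal B}+O(t^2)=A_{\cdot\mathcal B}^T(\pi+\widehat{\Delta\pi}-\pi^*)+O(t^2+\mathbf u).$$

Take the inner product with $y_0$. The diagonal elements of $D_{\mathcal{BB}}^{-2}$ are of order $t$, so $t\|y_0\|=O(t^2+\mathbf u)$. Thus $\widehat{\Delta x}_{\mathcal B}=O(\xi)$, and (5.5) finishes the proof. ∎

The bound on $\widehat{\Delta\pi}$ is the estimate (5.24) of [14], which was supported there by experiment. The bound (5.1a) replaces $O(\sqrt{\mathbf u}+\mathbf u/\mu)$ in [14, (5.47)] by $O(\mathbf u)$. The term $\sqrt{\mathbf u}$ disappears because of the residual bound in (1.3). The term $\mathbf u/\mu$ disappears because the same error in $\hat r_c$ enters (2.1a) and (2.1b), and cancels.

### 5.2. Attainable accuracy

Starting from a floating-point iterate in $\mathcal W(\Gamma,t_0)$, take computed steps with $\zeta=0$ and floating-point steplengths $\alpha_k$ satisfying

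$$\sqrt{\xi_k}\le1-\alpha_k\le2\sqrt{\xi_k},\qquad\xi_k=t_k+\mathbf u/t_k,\qquad t_{k+1}=(1-\alpha_k)t_k.\tag{5.6}$$

For example, $1-\alpha_k$ may be a power of two in binary arithmetic. The updates of the iterates are also rounded.

**Theorem 5.2.** *There is $\delta>0$, independent of $\mathbf u$, with the following property. If $t_0\le\delta$ and $\mathbf u$ is sufficiently small, then iteration (5.6) reaches $t_k<\mathbf u/\delta$ in $O(\log\log(1/\mathbf u))$ steps. At the first such iterate,*

$$(x,s)>0,\qquad x^Ts+\|Ax-b\|+\|A^T\pi+s-c\|=O(\mathbf u).$$

*Proof.* Take $\delta\le1/128$. While $\mathbf u/\delta\le t_k\le\delta$, we have $\xi_k\le2\delta$ and $t_{k+1}\le t_k/4$. Summing over these steps gives

$$\sum_k\sqrt{\xi_k}\le\sum_k\sqrt{t_k}+\sum_k\sqrt{\mathbf u/t_k}\le4\sqrt\delta.\tag{5.7}$$

Suppose that iterate $k$ lies in $\mathcal W(\Gamma_k,t_k)$ with $\Gamma\le\Gamma_k\le2\Gamma$, and apply Theorem 5.1 with $2\Gamma$. Rounding the update perturbs each $x_i$ and $s_i$ by $O(\mathbf u)$ times its old value. By (5.2), the step has the following effects:

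- The components of $x_{\mathcal B}$ and $s_{\mathcal N}$ are multiplied by $1+O(\xi_k)$.
- The components of $x_{\mathcal N}$ and $s_{\mathcal B}$ are multiplied by $1-\alpha_k+O(\xi_k)=(1-\alpha_k)(1+O(\sqrt{\xi_k}))$.
- The vector $\pi$ changes by $O(\xi_k)$.

By (5.1), each new feasibility residual equals $1-\alpha_k$ times the old one, plus $O(\mathbf u)$. Also $\mathbf u/t_{k+1}\le\sqrt{\xi_k}$.

Consequently, for small $\delta$, iterate $k+1$ lies in $\mathcal W(\Gamma_{k+1},t_{k+1})$ with $\Gamma_{k+1}=\Gamma_k\exp(C_1\sqrt{\xi_k})$, where $C_1$ is independent of $k$, $\delta$, and $\mathbf u$. Choose $\delta$ so that also $\exp(4C_1\sqrt\delta)\le2$. By (5.7) and induction, all iterates up to and including the last lie in $\mathcal W(2\Gamma,t_k)$. This gives the accuracy claim.

To count the steps, observe from (5.6) that

$$8t_{k+1}\le(8t_k)^{3/2}\quad\text{if }t_k\ge\sqrt{\mathbf u},\qquad\frac{t_{k+1}}{8\mathbf u}\le\Big(\frac{t_k}{8\mathbf u}\Big)^{1/2}\quad\text{if }t_k\le\sqrt{\mathbf u}.$$

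Since $8t_0\le1/16$ and $1/(8\delta)\ge16$, each phase has $O(\log\log(1/\mathbf u))$ steps. ∎

### 5.3. Comments

Theorem 5.2 shows that, for a fixed problem, pivot skipping does not limit the accuracy to $\sqrt{\mathbf u}$. This agrees with Tables 1 and 2 of [14], where the residuals are still about $10^{-12}$ after $\mu$ has fallen to that level. The theorem is local and its constants depend on the data. It does not promise full accuracy for a badly scaled problem in a given precision.

Theorem 4.3 itself does not depend on $b$, $c$, or the position of the iterate. It applies equally when $D$ has many scales and there is no spectral gap. On the other hand, $\chi_A$ can be very large. For thresholds below the range of part (i), the constant that our proof gives in part (ii) can be doubly exponential in $m$, and we do not claim that this dependence is sharp. For a particular factorization, Theorem 4.1 avoids $\chi_A$ altogether.

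## 6. Examples and lower bounds

In this section the arithmetic is binary with rounding to nearest, and $\mathbf u$ is small. In particular, $1+\mathbf u/2$ rounds to $1$.

### 6.1. Sharpness for weighted normal equations

Let $m\ge2$, let $A$ have the two columns $\mathbf 1_1$ and $\mathbf 1-\mathbf 1_1$, and let $D^2=\operatorname{diag}(1,\epsilon)$ with $\epsilon$ a power of two. Every pivot after the first is skipped. For $z=\mathbf 1-\mathbf 1_1$ and $\hat r=Mz$, we get $\hat z=0$ and

$$\|L^T(\hat z-z)\|=\sqrt{(m-1)\epsilon}\,\|z\|,\qquad\|M\hat z-\hat r\|=(m-1)\epsilon\|z\|.$$

Thus, for $f=e=0$, the energy-norm and residual bounds of Theorem 4.3(i) are attained up to absolute constants.

Next take

$$A=\begin{bmatrix}1&0\\1&1\end{bmatrix},\qquad D^2=\operatorname{diag}(1,\mathbf u/2),\qquad z=(-1,1)^T,\qquad\hat r=Mz=(0,\mathbf u/2)^T.$$

All entries of $\hat M$ equal 1. For every threshold, $\hat z=0$ and $\|L^T(\hat z-z)\|=\frac12\sqrt{\mathbf u}\,\|z\|$. Hence no threshold improves the order $\sqrt{\mathbf u}$, and (1.3) cannot hold with a fixed $C$ as $\epsilon/\mathbf u\to0$.

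### 6.2. The role of (H3) for general matrices

It is suggested informally in [14, section 4] that (H3) is only a convenience. For general matrices it is necessary. Let $\epsilon=100\mathbf u$, let $\delta$ be the power of two with $\delta^2\in\{256\mathbf u,512\mathbf u\}$, and put $g=\mathbf u/(2\delta^2)\in\{2^{-9},2^{-10}\}$. Consider

$$M=\begin{bmatrix}1&1&0&0\\1&1+\delta^2+\mathbf u/2&\delta&\delta\\0&\delta&1&1-g\\0&\delta&1-g&1\end{bmatrix},\qquad z=\begin{bmatrix}0\\0\\1\\-1\end{bmatrix}.$$

The exact pivots are $1$, $\delta^2(1+g)$, $g/(1+g)$, and $g(1-g)$, so $M$ is positive definite. We have $Mz=gz$, and the two largest eigenvalues are $2+o(1)$ and $2-g+o(1)$ as $\mathbf u\to0$. Thus $\sigma_3^2=g$, and the determinant shows that $\sigma_4^2$ is of order $\mathbf u$. After an immaterial scaling by $1+O(\mathbf u)$, hypotheses (H1) and (H2) hold with $p=3$.

Rounding $M$ deletes the term $\mathbf u/2$. The factorization is then exact, with pivots $1,\delta^2,0,0$, so $J=\{3,4\}$. For $\hat r=Mz$ we get $\hat z=0$. The right side of (1.2) is $O(\sqrt{\mathbf u})$, while the left side is $\sqrt{2g}>0.04$.

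### 6.3. The best threshold for general matrices

Let $\mathcal E_m(\epsilon)$ be the supremum of

$$\frac{\|L^T(\hat z-z)\|}{\sqrt\beta\,\|z\|}$$

over all positive definite $M$ of order $m$ and all $z\ne0$, when $\hat M$ and $\hat r$ are obtained by rounding the entries of $M$ and $Mz$.

**Theorem 6.1.** *For each $m\ge3$ there are $c_m,C_m>0$ such that, for all sufficiently small $\mathbf u$,*

$$c_m\mathbf u^{1/(2m-2)}\le\inf_{0<\epsilon<1}\mathcal E_m(\epsilon)\le C_m\mathbf u^{1/(2m-2)}.$$

*The upper bound holds for $\epsilon=\mathbf u^{1/(m-1)}$.*

*Proof.* Constants in this proof depend only on $m$.

For the lower bound, let $\delta$ be a power of two with $\mathbf u^{1/(2m-2)}\le\delta<2\mathbf u^{1/(2m-2)}$, and take $z=\mathbf 1_m$. If $\epsilon\ge\delta^2/2$, the matrix $\operatorname{diag}(1,\dots,1,\delta^2/2)$ gives error $\delta/\sqrt2$.

If $\epsilon<\delta^2/2$, let $H$ be the $m\times(m-1)$ lower bidiagonal matrix with diagonal $(1,\delta,\dots,\delta)$ and ones on the subdiagonal. Set

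$$M=HH^T+(\mathbf u/2)\mathbf 1_1\mathbf 1_1^T.$$

Then $\hat M=HH^T$ and $\beta=1+\delta^2\le2$. The factorization is exact, with pivots $1,\delta^2,\dots,\delta^2,0$, and only the last is skipped.

The last $m-1$ rows of $H$ form a unit triangular matrix, so $\det M=\mathbf u/2$ and $M$ is positive definite. By Hadamard's inequality, the leading minor of $M$ of order $m-1$ is at most $\delta^{2m-4}+2^{m-3}\mathbf u$. Since $(z-\hat z)_m=1$, the squared error is at least the last exact pivot:

$$\|L^T(\hat z-z)\|^2\ge\frac{\mathbf u/2}{\delta^{2m-4}+2^{m-3}\mathbf u}.$$

The right side is bounded below by a positive constant times $\delta^2$.

For the upper bound, take $\epsilon=\mathbf u^{1/(m-1)}$, and let $k$ be the first accepted index. Multiply row and column $k$ of $M$ by a power of two, at least 1, so that $\beta/4<\hat M_{kk}\le\beta$. Divide $z_k$ by the same number. In the computation, this only rescales $\hat r_k$, $\hat L_{kk}$, and $\hat z_k$. It leaves $\beta$, $J$, and the energy-norm error unchanged, and does not increase $\|z\|$. After normalization, we may therefore assume that $T_{kk}\ge1/3$.

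We have $\eta=O(\mathbf u)$, $f=0$, and $\|e\|=O(\mathbf u)\|z\|$. The entries of $R$ are $O(1)$, and $\det R\ge\frac13(\frac34\epsilon)^{(m-1)/2}$. Cramer's rule gives $\tau=O(\mathbf u^{-1/2})$. Thus $\eta\tau^2=O(1)$, and $\eta\tau\le1/2$ for small $\mathbf u$.

By (3.3), Lemma 3.1, and the bound $\|R_i^{-1}F_i\|\le1/6$,

$$\|\ell_i\|\le\tfrac65\big(\|R_i^{-1}L_{P_i\cdot}\|\,\|L_{i\cdot}\|+\tau\eta\big)=O(1)$$

for every $i$. Hence the entries of $T$ are also $O(1)$. Its determinant has the same lower bound as that of $R$, so $\|T^{-1}\|^2=O(1/\mathbf u)$ and $\theta=O(1)$. Finally, (4.2) bounds the error by $O(\sqrt\epsilon+\tau\mathbf u)\|z\|=O(\sqrt\epsilon)\|z\|$. ∎

The second matrix in the lower-bound proof equals $AD^2A^T$ with $A=[\,H\ \ \mathbf 1_1\,]$ and $D^2=\operatorname{diag}(1,\dots,1,\mathbf u/2)$, and its right-hand side is exact. Therefore the constant in (1.3) cannot be chosen to depend only on $\kappa$ and the dimensions. Some dependence on $A$, as in Theorem 4.3, is unavoidable.
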